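# How many kernel sums does it take to locate a kink?

Claude

*Autonomous unpublished manuscript*

## Abstract

The zero-crossing method of Cheng and Raimondo (2008) locates a kink by scanning a kernel statistic along the observation interval. We determine the accuracy that remains possible when only $m$ linear statistics of the data are kept, with arbitrary kernels chosen before the data are seen. We work in Gaussian white noise, with one interior kink of size bounded away from zero and $s\ge2$ bounded derivatives on either side. Let $m$ lie between a sufficiently large constant and $n^{1/(2s+1)}$. If the kernels may be drawn at random, the minimax root mean square error has order $n^{-(2s-1)/(4s+2)}m^{-1/2}$. If they are deterministic and $s\ge3$, it has order $n^{-(s-1)/(2s)}m^{-(s+1)/(2s)}$. For $s=2$ the second formula holds once $m$ exceeds a constant multiple of $\log n/\log\log n$, and deterministic families of smaller order achieve no polynomial rate. In particular, the full-data rate $n^{-s/(2s+1)}$ requires of the order of $n^{1/(2s+1)}$ preselected kernels, whatever their shape. We prove corresponding results for a jump in a derivative of any order.

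# 1 Introduction

## 1.1 Aims and motivations

Cheng and Raimondo (2008), hereafter [CR], estimate the position of a kink by a zero of

$$\hat k_h(t)=h^{-4}\int K^{(3)}\Big(\frac{x-t}{h}\Big)\,dY(x).$$

The rate $n^{-s/(2s+1)}$ which they obtain was already known to be minimax. Their contribution is a family of explicit, compactly supported kernels which makes the method economical. We ask how much further a choice of kernels can take this economy.

Each value $\hat k_h(t)$ is one linear statistic of the data, or *kernel sum*. At the optimal bandwidth, covering the interval takes about $1/h\asymp n^{1/(2s+1)}$ of them. This count matters when a record is reduced to running totals as it arrives, or when each sum needs its own sensor. The covering argument says nothing about kernels with wide support, however. The phase of a single Fourier coefficient carries information about a kink wherever it lies.

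Could a few well-chosen kernels retain the optimal rate? If not, what is the best that $m$ kernels can do? We answer both questions up to constant factors.

## 1.2 Model and assumptions

The model is

$$dY(x)=f(x)\,dx+\varepsilon\,dW(x),\qquad x\in[0,1],\qquad \varepsilon=\sigma n^{-1/2},\tag{1}$$

with $W$ a standard Wiener process. Fix integers $\alpha\ge1$ and $s\ge2$, constants $a>0$ and $L\ge2a$, and put $r=s+\alpha-1$. The class $\mathcal F$ consists of the functions $f\in C^{\alpha-1}[0,1]$ for which there is $\theta\in\Theta=[1/4,3/4]$ such that:

1. on each side of $\theta$, $f$ belongs to $W^{r,\infty}$ and $|f^{(j)}|\le L$ for $0\le j\le r$;
2. the jump $[f^{(\alpha)}](\theta)=f^{(\alpha)}(\theta_+)-f^{(\alpha)}(\theta_-)$ has modulus at least $a$.

Higher derivatives may also jump at $\theta$. A kink is the case $\alpha=1$, $r=s$. We measure smoothness by the bound on $f^{(s)}$ used in the proofs of [CR]. The remainder in their Taylor condition (3) is one order smaller than this bound implies, and we do not impose it.

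A *bank of size $m$* is a list $\phi_1,\dots,\phi_m\in L^2[0,1]$. An estimator may use the bank and the numbers

$$\int_0^1\phi_j(x)\,dY(x),\qquad j=1,\dots,m,\tag{2}$$

in any measurable way, but has no other access to $Y$. A *fixed* bank is deterministic. A *random* bank is drawn independently of $W$, from a law which does not depend on $f$. Both may depend on $n$, $m$, $\sigma$ and $\mathcal F$. We write $\mathcal R_{\rm fix}(n,m)$ and $\mathcal R_{\rm ran}(n,m)$ for the infimum of

$$\sup_{f\in\mathcal F}\{E_f(\hat\theta-\theta)^2\}^{1/2}$$

over banks of the given type and over estimators. The expectation includes the draw of the bank.

Throughout, $c$ and $C$ are positive constants depending only on $\alpha,s,a,L,\sigma$, and $e(x)=\exp(2\pi\mathrm ix)$.

## 1.3 Results and contribution

Put $m_n=n^{1/(2r+1)}$, so that $\psi_n=m_n^{-s}$ is the full-data rate. With $\mu=\min(m,m_n)$, define

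$$\psi_{\rm fix}=\frac1\mu\Big(\frac\mu n\Big)^{\frac{s-1}{2r}}=\psi_n\Big(\frac{m_n}{\mu}\Big)^{\frac12+\frac{\alpha}{2r}},\qquad \psi_{\rm ran}=\psi_n\Big(\frac{m_n}{\mu}\Big)^{\frac12}.$$

**Theorem 1 (lower bounds).** *For all $n,m\ge1$,*

$$\mathcal R_{\rm fix}(n,m)\ge c\,\psi_{\rm fix},\qquad \mathcal R_{\rm ran}(n,m)\ge c\,\psi_{\rm ran}.$$

*If $s=2$, then also*

$$\mathcal R_{\rm fix}(n,m)\ge\tfrac18(1+16m)^{-m}.\tag{3}$$

**Theorem 2 (matching constructions).** *There are $m_0$ and $n_0$, depending only on $\alpha,s,a,L,\sigma$, such that for $n\ge n_0$:*

*(a) $\mathcal R_{\rm ran}(n,m)\le C\psi_{\rm ran}$ for all $m\ge m_0$;*

*(b) $\mathcal R_{\rm fix}(n,m)\le C\psi_{\rm fix}$ for all $m\ge m_0$ if $s\ge3$, and for all $m\ge m_0\log n/\log\log n$ if $s=2$.*

Table 1: *Minimax rates for a kink ($\alpha=1$), for $m\le m_n$ in the ranges of Theorem 2.*

| $s$ | fixed bank | random bank | full data | $m_n$ |
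|---|---|---|---|---|
| 2 | $n^{-1/4}m^{-3/4}$ | $n^{-3/10}m^{-1/2}$ | $n^{-2/5}$ | $n^{1/5}$ |
| 3 | $n^{-1/3}m^{-2/3}$ | $n^{-5/14}m^{-1/2}$ | $n^{-3/7}$ | $n^{1/7}$ |
| 5 | $n^{-2/5}m^{-3/5}$ | $n^{-9/22}m^{-1/2}$ | $n^{-5/11}$ | $n^{1/11}$ |

The theorems have three main consequences.

- No bank of size $o(m_n)$ attains the full-data rate. At that accuracy, the count suggested by covering the interval with local kernels is optimal among all kernels.
- A bounded number of kernels already gives a polynomial rate, provided they are random or $s\ge3$. Randomisation improves the exponent, although the data are themselves noisy.
- For $s=2$, no fixed bank of bounded size is uniformly consistent. By (3), a fixed bank of size $o(\log n/\log\log n)$ has risk at least $n^{-o(1)}$. The extra condition in Theorem 2(b) is therefore of the right order.

## 1.4 Related work

Minimax location of sharp change-points was studied by Raimondo (1998). Rates which improve with the smoothness of the background, and the zero-crossing construction used by [CR], are due to Goldenshluger, Tsybakov and Zeevi (2006); see also Goldenshluger et al. (2008). Wishart (2011) gives a lower bound under long-range dependence, and Bengs and Holzmann (2019) obtain optimal rates and adaptive confidence sets for kinks of any order. None of these papers limits the number of linear statistics.

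The closest construction is that of Batenkov (2015). He locates a jump to within $O(N^{-d-2})$ from the Fourier coefficients at $N,2N,\dots,(d+2)N$, given a preliminary estimate with error $o(1/N)$ and deterministic perturbations of order $k^{-d-2}$. We borrow his smooth cut-off and his use of finite differences along multiples of one frequency. His bound corresponds to our bias term when $m$ is bounded. Engelberg and Tadmor (2008) design edge detectors for noisy Fourier data.

For signals with finitely many parameters, Ben-Haim, Michaeli and Eldar (2012) give Cramér–Rao bounds under linear sampling, and optimise the kernels for Bayesian linear recovery. Gaps between deterministic, random and adaptive measurements are familiar in compressed sensing (Cohen, Dahmen and DeVore, 2009) and in approximation theory (Krieg and Ullrich, 2026). To our knowledge, the joint dependence of the location risk on $n$ and $m$ over a nonparametric background, and the threshold at $s=2$, are new.

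Several of our tools are standard. Aliasing and location by phases are used in sparse Fourier algorithms (Gilbert et al., 2014). Our random weights follow Maurey's empirical method, and Lemma 1 is a random coding argument. The sup-norm part of Lemma 4 is the dual form of the bound on total $\ell^1$ sensitivity (see Langberg and Schulman, 2010).

## 1.5 Paper organisation

The kernels are built in Section 2. Section 3 assembles the estimator and proves Theorem 2, and Section 4 proves Theorem 1. Proofs of the lemmas are collected in Section 5.

# 2 Kernels for small banks

## 2.1 Fourier sums near a change-point

Fix $\chi\in C^\infty$ supported in $(0,1)$, with $0\le\chi\le1$ and $\chi=1$ on $[1/8,7/8]$. For an integer $k\ge1$ let

$$Z_k=(2\pi\mathrm ik)^{\alpha+1}\int_0^1\chi(x)e(-kx)\,dY(x).$$

Recording $Z_k$ costs two real kernel sums.

**Proposition 1.** *Let $f\in\mathcal F$ and $a_l=[f^{(\alpha+l)}](\theta)$. Let $u=(\chi f)^{(r)}$, computed away from $\theta$, and let $\hat u(k)$ be its Fourier coefficients. Then $\|u\|_\infty\le C$ and*

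$$Z_k=e(-k\theta)\sum_{l=0}^{s-2}\frac{a_l}{(2\pi\mathrm ik)^l}+\frac{\hat u(k)}{(2\pi\mathrm ik)^{s-2}}+\varepsilon(2\pi\mathrm ik)^{\alpha+1}\xi_k.\tag{4}$$

*For every finite set $\Lambda$ of positive integers and all complex $z_k$, the centred Gaussian variables $\xi_k$ satisfy*

$$E\Big|\sum_{k\in\Lambda}z_k\xi_k\Big|^2\le\sum_{k\in\Lambda}|z_k|^2,\qquad E\exp\Big(\frac12\sum_{k\in\Lambda}|\xi_k|^2\Big)\le2^{|\Lambda|}.\tag{5}$$

*Proof.* Integrating by parts $r$ times on each side of $\theta$ gives (4), with $\xi_k=\int\chi(x)e(-kx)\,dW(x)$. Orthogonality and $\chi^2\le1$ give the first bound in (5). They also show that the vector of real and imaginary parts of the $\xi_k$ has covariance at most $I/2$, which gives the second. ∎

## 2.2 A separation lemma

The phase of $Z_k$ estimates $-k\theta$ modulo one, up to the sign of $a_0$. We need a short list of frequencies which determines $\theta$ even if some of the phases are wrong. Write $|x|_{\mathbb T}$ for the distance from $x$ to the nearest integer.

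**Lemma 1.** *Let $0<\eta\le72^{-4}$, and let $\nu,N$ be positive integers with $\nu^2\le N$ and $48N\eta^{\nu/8-1}\le1$. There are distinct $k_1,\dots,k_\nu\in\{1,\dots,N\}$ with the following property. If $|x|\le1/2$, $\varphi\in\mathbb R$, and at least $\nu/2$ indices $i$ satisfy*

$$|k_ix+\varphi|_{\mathbb T}\le\eta\quad\text{and}\quad|(k_i+1)x+\varphi|_{\mathbb T}\le\eta,$$

*then $|x|\le2\sqrt\eta/N$.*

## 2.3 General order kernel formula

For $1\le j\le s$ let $c_j=(-1)^{s-j}\binom sj j^{s-1}/s!$. Taking $s$th differences of $x,x^2,\dots,x^s$ at zero gives

$$\sum_{j=1}^s c_j\,j=1,\qquad\sum_{j=1}^sc_j\,j^{-l}=0\quad(0\le l\le s-2).\tag{6}$$

For a probability vector $v$ on the integers in $[N,3N]$, our zero-crossing statistic is

$$\hat G_v(t)=\sum_k\frac{v_k}{2\pi k}\sum_{j=1}^sc_j\,\mathrm{Im}\{Z_{jk}\,e(jkt)\}.\tag{7}$$

The entire curve $\hat G_v$ is determined by at most $2s\,|\mathrm{supp}\,v|$ kernel sums.

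When $N=Mq$ with positive integers $M,q$, let $w^{M,q}$ be the probability vector

$$w^{M,q}_k=\gamma\,k^{s-1}\Big(1-\frac{|l|}M\Big),\qquad k=q(2M+l),\quad|l|<M,\tag{8}$$

where $\gamma$ normalises the sum.

**Example 1.** For $s=2$ the coefficients $c_j$ are $(-1,1)$, and for $s=3$ they are $(1/2,-2,3/2)$. With the weights (8), the statistic (7) convolves $\chi\,dY$ with a comb, in which one pattern of width about $1/N$ is repeated $q$ times.

Let $S_v$ be the contribution to (7) of the first term in (4), and put $X_v=\hat G_v-S_v$.

**Lemma 2.** *Let $f\in\mathcal F$, and let $J$ be a non-random interval of length at most $1/N$ containing $\theta$.*

*(a) For every $v$, $S_v(\theta)=0$ and $|S_v'(t)-a_0|\le C(N|t-\theta|+1/N)$.*

*(b) If $v=w^{M,q}$ and $N=Mq$, then*

$$E\sup_JX_v^2\le C\Big(\frac{N^{2-2s}}{M^2}+\frac{N^{2\alpha}}{nM}\Big).$$

*(c) If $v$ is the empirical distribution of $M\le N$ independent draws from $w^{N,1}$, independent of $W$, then*

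$$E\sup_JX_v^2\le C\Big(\frac{N^{1-2s}}{M}+\frac{N^{2\alpha}}{nM}\Big).$$

# 3 Kink localisation and estimation

In this section $n$ is large. The estimator has two steps, and the kernels for both are selected before any data are seen.

**(a) Localisation step.** We use the settings in Table 2. Each satisfies the hypotheses of Lemma 1 for large $n$.

Table 2: *Settings for the localisation step.*

| case | admissible integers $N$ | $\eta$ | $\nu$ | $Q$ |
|---|---|---|---|---|
| fixed, $s\ge3$ | $m_n\le N\le2n^{1/(2r)}$ | $N^{-1/8}$ | $80$ | $1$ |
| fixed, $s=2$ | $m_n\le N\le2(n/\nu)^{1/(2r)}$ | $(\log n)^{-1/8}$ | $8+\lceil64\log n/\log\log n\rceil$ | $1$ |
| random | $N=\lceil m_n\rceil$ | $N^{-1/8}$ | $80$ | $6r+3$ |

Take $k_1,\dots,k_\nu$ from Lemma 1 and record $Z_k$ for $k$ in

$$\Lambda=\{\tau+k_i,\ \tau+k_i+1:\ 1\le i\le\nu\}\subset[N,3N].$$

For a fixed bank $\tau=N$. For a random bank $\tau$ is uniform on $\{N,\dots,2N-1\}$.

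Say that $k$ *agrees* with $(t,\omega)\in\Theta\times\{-1,1\}$ if $|\arg(\omega Z_ke(kt))|\le\pi\eta$. Call $(t,\omega)$ *acceptable* if at most $\nu/8$ elements of $\Lambda$ disagree with it. Let $\tilde\theta$ be the smallest $t$ in an acceptable pair, or $1/2$ if there is none. For a random bank, repeat this with $Q$ independent values of $\tau$ and let $\tilde\theta$ be the median. The step costs at most $4\nu Q$ kernel sums.

**Lemma 3.** *Let $b=2\sqrt\eta/N$. In each case of Table 2, for large $n$,*

$$\sup_{f\in\mathcal F}P_f(|\tilde\theta-\theta|>b)\le C/n.$$

**(b) Search for the zero-crossing.** Let $\hat\theta$ be the smallest minimiser of $|\hat G_v|$ on $[\tilde\theta-b,\tilde\theta+b]$. Put $J=[\theta-2b,\theta+2b]$ and $\Xi=\sup_J|X_v|$. Since $Nb\to0$, we have $|J|\le1/N$, and Lemma 2(a) gives $|S_v(t)|\ge a|t-\theta|/2$ on $J$.

If $|\tilde\theta-\theta|\le b$, the search interval contains $\theta$ and lies in $J$. In that case

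$$\frac a2|\hat\theta-\theta|\le|\hat G_v(\hat\theta)|+\Xi\le|\hat G_v(\theta)|+\Xi\le2\Xi.$$

Otherwise $|\hat\theta-\theta|\le1$. By Lemma 3,

$$E_f(\hat\theta-\theta)^2\le C\,E\,\Xi^2+C/n.\tag{9}$$

**(c) Choice of frequencies, and proof of Theorem 2.** Choose $m_0$ so that the hypotheses of the theorem imply $m\ge\max(8s,8\nu Q)$. Put $M=\lfloor\mu/(8s)\rfloor$, so that $M\ge1$ and $M\asymp\mu$. In both constructions below, $v$ has fewer than $2M$ support points. The total cost is then at most $4\nu Q+4sM\le m$.

For a fixed bank, let

$$N_0=(n/\mu)^{1/(2r)},\qquad q=\lceil N_0/M\rceil,\qquad N=Mq,\qquad v=w^{M,q}.$$

Since $M\le\mu\le m_n\le N_0$, we have $N_0\le N\le2N_0$. Also $\mu\ge\nu$ for large $n$, so $N$ is admissible in Table 2. Both terms in Lemma 2(b) have order $N_0^{2-2s}/\mu^2=\psi_{\rm fix}^2$.

For a random bank, take $N=\lceil m_n\rceil$ and $v$ as in Lemma 2(c). Both terms there have order $m_n^{1-2s}/\mu=\psi_{\rm ran}^2$.

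Finally, $1/n\le\psi_n^2\le\psi_{\rm ran}^2\le\psi_{\rm fix}^2$, so (9) proves Theorem 2. ∎

**Remark 1.** *The best frequency band.* A random bank works near frequency $m_n$, whatever its size. The fixed bank works near the higher frequency $(n/\mu)^{1/(2r)}$, because an unfavourable background can concentrate on the few frequencies being recorded. Neither construction uses the values of $a$, $L$ or $\sigma$.

**Remark 2.** *Selection in advance matters.* If a second set of kernels may be applied to the same data after seeing the first sums, a bounded number of sums attains $\psi_n$.

To see this, run step (a) with a random bank and $N=\lceil m_n\rceil$. With $v=w^{N,1}$ and $p=16s$, record $\hat G_v^{(j)}(\tilde\theta)$ for $0\le j\le p$. Each is one sum with a smooth kernel, so it is defined path by path. In step (b), replace $\hat G_v$ by its Taylor polynomial at $\tilde\theta$. This adds to $\Xi$ at most

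$$Cb^{p+1}N^p\sum_{k}v_k\sum_{j\le s}|Z_{jk}|.$$

Here $b=2N^{-17/16}$ and $E|Z_{jk}|^2\le C$, so the added term has second moment $O(N^{-2s})$. Lemma 2(b) with $M=N$, and (9), give risk $O(\psi_n)$.

# 4 Lower bounds

We now prove Theorem 1. Put $F_t(x)=a(x-t)_+^\alpha/\alpha!$ and

$$\mathcal G=\{g\in W^{r,\infty}[0,1]:\ g=0\text{ on }[0,1/4],\ \|g^{(r)}\|_\infty\le a\}.$$

Every $g\in\mathcal G$ has $|g^{(j)}|\le a$ for $0\le j\le r$. Hence $F_t+g\in\mathcal F$, with change-point $t$, whenever $t\in\Theta$. We use only these functions. The lower bounds therefore hold even when the jump size is known and $f$ minus this one singular term is smooth.

For a given bank, let $\Pi$ be the orthogonal projection onto its span. Pinsker's inequality bounds the total variation distance between the laws of (2) under $f_0$ and $f_1$ by $\|\Pi(f_0-f_1)\|_2/\varepsilon$. We also use Le Cam's two-point bound: for any laws $P_0,P_1$ and any estimator,

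$$E_0(\hat\theta-t)^2+E_1(\hat\theta-t-\delta)^2\ge\frac{\delta^2}2\{1-\mathrm{TV}(P_0,P_1)\}.\tag{10}$$

## 4.1 Hiding a shift of the change-point

The usual argument hides a small shift of $\theta$ by altering the background near $\theta$. Against a small bank, the alteration can be shared among many distant locations, so that a larger shift can be hidden. The next lemma measures how thinly it can be spread.

**Lemma 4.** *Let $T$ be a linear map on $\mathbb R^N$ of rank at most $d$, and let $\mathbf e_1,\dots,\mathbf e_N$ be the standard basis. There are $x^{(i)},y^{(i)}\in\mathbb R^N$ with $Tx^{(i)}=Ty^{(i)}=T\mathbf e_i$ and*

$$\sum_{i=1}^N\|x^{(i)}\|_\infty\le d,\qquad\sum_{i=1}^N\|y^{(i)}\|_2^2\le d.$$

The typical sizes are $d/N$ and $(d/N)^{1/2}$. This difference produces the two rates.

Let $N\ge1$ be an integer, $h=1/(8N)$ and $0<\delta\le h$. For $1\le i\le N$ put $t_i=1/4+(4i-2)h$. The cells $[t_i-2h,t_i+2h]$ lie in $\Theta$ and have disjoint interiors. Fix a smooth $\rho$ supported in $[-1,1]$, with integral one and vanishing moments of orders $1,\dots,\alpha$. With $\rho_h=h^{-1}\rho(\cdot/h)$, define on $\mathbb R$

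$$D_i=F_{t_i}-F_{t_i+\delta},\qquad g_i=D_i*\rho_h,\qquad\zeta_i=D_i-g_i.$$

On each side of $[t_i,t_i+\delta]$, $D_i$ is a polynomial of degree less than $\alpha$, which convolution with $\rho_h$ reproduces. Thus $\zeta_i$ is supported in the $i$th cell. Within $3h$ of $t_i$ we have $|D_i|\le C\delta h^{\alpha-1}$, so $\|\zeta_i\|_2^2\le C\delta^2N^{1-2\alpha}$. The $\zeta_i$ are orthogonal and $\Pi$ has trace at most $m$. With $d=\min(m,N)$ it follows that

$$\sum_{i=1}^N\|\Pi\zeta_i\|_2^2\le Cd\,\delta^2N^{1-2\alpha}.\tag{11}$$

Next, $g_i$ vanishes on $[0,1/4]$, and $g_i^{(r)}=a\mathbf 1_{[t_i,t_i+\delta]}*\rho_h^{(s-1)}$. The latter is supported in the $i$th cell and bounded by $C\delta N^s$. Therefore, with $\lambda^{-1}=C_1\delta N^s$ for a suitable constant $C_1$,

$$\Gamma(x):=\lambda\sum_{i=1}^Nx_ig_i\in\mathcal G\qquad\text{for all }x\in[-1,1]^N.$$

Apply Lemma 4 to $Tx=\Pi\sum_ix_ig_i$, which has rank at most $d$. For $z=x^{(i)}$ or $z=y^{(i)}$, and any $x\in\mathbb R^N$,

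$$\Pi\{F_{t_i}+\Gamma(x)\}=\Pi\{F_{t_i+\delta}+\Gamma(x+z/\lambda)\}+\Pi\zeta_i.\tag{12}$$

## 4.2 Fixed banks

Take $N=\lceil(n/\mu)^{1/(2r)}\rceil$ and $\delta=\kappa N^{1-s}/\mu$, where $\kappa\le1/8$ is a small constant. Then $\delta\le h$ and $\delta\ge c\kappa\psi_{\rm fix}$. Also $d\le2\mu$: either $\mu=m$, or $\mu=m_n$ and $N=\lceil m_n\rceil$.

By Markov's inequality, there is an index $i$ at which both $\|x^{(i)}\|_\infty$ and $\|\Pi\zeta_i\|_2^2$ are at most three times their averages. For this index, Lemma 4 and (11) give

$$\frac{\|x^{(i)}\|_\infty}{\lambda}\le C\mu\delta N^{s-1}\le C\kappa,\qquad\frac{\|\Pi\zeta_i\|_2}{\varepsilon}\le C\sqrt{\mu n}\,\delta N^{-\alpha}\le C\kappa.$$

Choose $\kappa$ so that both bounds are at most $1/2$. Then $F_{t_i}$ and $F_{t_i+\delta}+\Gamma(x^{(i)}/\lambda)$ belong to $\mathcal F$. By (12), the laws they induce are within $1/2$ in total variation. Inequality (10) gives a maximal mean square error of at least $\delta^2/8$, as required.

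## 4.3 Random banks

The alternatives must now be chosen without knowing the bank. We construct one prior which is unfavourable for every bank.

Take $N=\lceil m_n\rceil$ and $\delta=\kappa N^{1/2-s}\mu^{-1/2}$ with $\kappa\le1/8$. Again $\delta\le h$ and $d\le2\mu$, while $\delta\ge c\kappa\psi_{\rm ran}$. Draw independently a uniform index $i$, a uniform $\omega\in\{0,1\}$, and $U_1,\dots,U_N$ with density $p(u)=\cos^2(\pi u/2)$ on $[-1,1]$. Set

$$f=F_{t_i+\omega\delta}+\Gamma(U)\in\mathcal F.$$

Extended by zero, $\sqrt p$ is absolutely continuous and $\|(\sqrt p)'\|_2=\pi/2$. Squared Hellinger distance is subadditive over products, and Hellinger distance dominates total variation. Hence the laws of $U+z$ and $U$ are within $(\pi/2)\|z\|_2$ in total variation.

Fix any bank, and let $P_{i,\omega}$ be the law of (2) given $(i,\omega)$, with $U$ integrated out. Use (12) with $x=U$ and $z=y^{(i)}$. Removing $\Pi\zeta_i$, and then replacing $U+y^{(i)}/\lambda$ by $U$, gives

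$$\mathrm{TV}(P_{i,0},P_{i,1})\le\frac{\|\Pi\zeta_i\|_2}\varepsilon+\frac{\pi\|y^{(i)}\|_2}{2\lambda}.$$

The shifted vector occurs only in this comparison, so it need not lie in the cube. By (11), Lemma 4 and the Cauchy–Schwarz inequality,

$$\frac1N\sum_{i=1}^N\mathrm{TV}(P_{i,0},P_{i,1})\le C\delta\sqrt{\frac\mu N}\,\big(\sqrt n\,N^{1/2-\alpha}+N^s\big)\le C\kappa,$$

where we used $\sqrt n\le N^{r+1/2}$. For small $\kappa$, (10) shows that the Bayes mean square error is at least $\delta^2/8$. The prior does not depend on the bank, so the bound survives averaging over a random bank.

## 4.4 Fixed banks when $s=2$

Let $H$ be the span of $\{\Pi F_t:t\in\Theta\}$, of dimension $d\le m$. If $d=0$, all $F_t$ induce the same law and (3) is immediate. Otherwise define a norm on $H$ and its dual by

$$\|y\|_*=\int_\Theta|\langle y,F_t\rangle|\,dt,\qquad\|x\|_\circ=\sup_{y\in H,\ \|y\|_*\le1}\langle x,y\rangle.$$

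Suppose $\|x\|_\circ\le1$. By the Hahn–Banach theorem there is a function $u$ on $\Theta$, with $|u|\le1$, such that $\langle x,y\rangle=\int_\Theta u(t)\langle y,F_t\rangle\,dt$ for all $y\in H$. Thus $x=\Pi g$ with $g=\int_\Theta u(t)F_t\,dt$. Since $r=\alpha+1$, we have $g^{(r)}=au\mathbf 1_\Theta$, and so $g\in\mathcal G$.

Auerbach's lemma states that a finite-dimensional normed space has a basis of unit vectors whose coordinate functionals have norm one. For such a basis $y_1,\dots,y_d$ of $(H,\|\cdot\|_*)$ we have $\|x\|_\circ\le\sum_j|\langle x,y_j\rangle|$. Consequently

$$\int_\Theta\|\Pi F_t\|_\circ\,dt\le m,$$

and $\|\Pi F_t\|_\circ\le4m$ on a set of measure at least $1/4$.

By comparison of volumes, the ball of radius $4m$ is covered by at most $(1+16m)^m$ closed balls of radius $1/2$. One of them contains $\Pi F_t$ for all $t$ in a closed set of measure at least $\frac14(1+16m)^{-m}$. This set has two points $t,t'$ at least that far apart. Since $\|\Pi F_t-\Pi F_{t'}\|_\circ\le1$, there is $g\in\mathcal G$ with $\Pi F_t=\Pi(F_{t'}+g)$. These two members of $\mathcal F$ induce the same law, so the maximal root mean square error is at least $|t-t'|/2$. This proves (3) and completes the proof of Theorem 1. ∎

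## 4.5 Concluding remarks

Our results count linear statistics, and do not restrict the arithmetic used to process them. They concern one change-point, with $\alpha$ and $s$ known. The constants in the localisation step were chosen for ease of proof, and we make no claim about performance at moderate sample sizes.

# 5 Mathematical appendix

**Proof of Lemma 1.** Draw $k_1,\dots,k_\nu$ independently and uniformly from $\{1,\dots,N\}$. Suppose that $(x,\varphi)$ satisfies the hypothesis and $|x|>2\sqrt\eta/N$. Subtracting the two conditions for one index gives $|x|\le2\eta$.

Round $x$ towards zero to a multiple $x'$ of $\eta/(2N)$. Reduce $\varphi$ modulo one and round it down to a multiple $\varphi'$ of $\eta/2$. Then $\sqrt\eta/N\le|x'|\le2\eta$, and at least $\nu/2$ indices satisfy

$$|k_ix'+\varphi'|_{\mathbb T}\le2\eta.\tag{13}$$

There are at most $24N/\eta$ such pairs $(x',\varphi')$. Fix one of them. The points $kx'+\varphi'$, $1\le k\le N$, come within $2\eta$ of at most $N|x'|+2$ integers. Each integer accounts for at most $4\eta/|x'|+1\le6\eta/|x'|$ values of $k$. For each $i$, therefore, (13) has probability at most

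$$6\eta+\frac{12\eta}{N|x'|}\le18\sqrt\eta.$$

It holds for at least $\nu/2$ indices with probability at most $2^\nu(18\sqrt\eta)^{\nu/2}\le\eta^{\nu/8}$. The union over $(x',\varphi')$ has probability at most $1/2$. A repetition among the $k_i$ has probability less than $\nu^2/(2N)\le1/2$. Some outcome avoids both events. ∎

**Proof of Lemma 2.** (a) The second identity in (6) gives $S_v(\theta)=0$. Differentiating,

$$S_v'(t)=\sum_kv_k\sum_{j=1}^sjc_j\,\mathrm{Re}\Big\{e(jk(t-\theta))\sum_{l=0}^{s-2}\frac{a_l}{(2\pi\mathrm ijk)^l}\Big\}.$$

Since $|a_l|\le2L$, each real part is $a_0+O(N|t-\theta|+1/N)$. The first identity in (6) gives the claim.

For (b) and (c), write $X_v=B_v+V_v$ for the contributions of the second and third terms of (4). Then $B_v=\sum_kv_k\beta_k$, where

$$\beta_k(t)=k^{1-s}\sum_{j=1}^s\mathrm{Im}\{c_j'\,\hat u(jk)e(jkt)\},\qquad c_j'=\frac{c_j(2\pi\mathrm ij)^{2-s}}{2\pi}.$$

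Any continuously differentiable process $A$ satisfies $\sup_JA^2\le2A(\theta)^2+2|J|\int_JA'^2$. Hence

$$E\sup_JA^2\le4\sup_t\{EA(t)^2+N^{-2}EA'(t)^2\}.\tag{14}$$

Applying (5) separately for each $j$, conditionally on $v$, and then (14), we obtain

$$E\sup_JV_v^2\le C\,\frac{N^{2\alpha}}n\,E\sum_kv_k^2.\tag{15}$$

(b) Write $w=w^{M,q}$. The triangular factors in (8) sum to $M$, so $\gamma\le N^{1-s}/M$ and $\max_kw_k\le3^{s-1}/M$. The right side of (15) is thus at most $CN^{2\alpha}/(nM)$.

For the bias, note that

$$\sum_kw_kk^{1-s}e(kx)=\gamma\,e(2Nx)\,\mathcal K_M(qx),$$

where $\mathcal K_M(x)=\sum_{|l|<M}(1-|l|/M)e(lx)$ is the Fejér kernel. This kernel is nonnegative and has mean one. For each $j$, therefore,

$$\Big|\sum_kw_kk^{1-s}\hat u(jk)e(jkt)\Big|\le\gamma\int_0^1|u(x)|\,\mathcal K_M(jq(t-x))\,dx\le C\gamma.$$

It follows that

$$\sup_t|B_w(t)|\le CN^{1-s}/M,\tag{16}$$

which proves (b).

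(c) Now let $w=w^{N,1}$, so that $\max_kw_k\le C/N$. We have $E\sum_kv_k^2\le1/M+\max_kw_k\le C/M$, which bounds (15) as before. By (16), $\sup_tB_w^2\le CN^{-2s}\le CN^{1-2s}/M$.

The remaining term $A=B_v-B_w$ is an average of $M$ independent centred functions. By Parseval's identity,

$$EA(t)^2+N^{-2}EA'(t)^2\le\frac1M\sum_kw_k\{\beta_k(t)^2+N^{-2}\beta_k'(t)^2\}\le\frac{CN^{1-2s}}M\|u\|_2^2.$$

Inequality (14) completes the proof. ∎

**Proof of Lemma 3.** Consider one value of $\tau$, and suppose that the true pair $(\theta,\mathrm{sign}\,a_0)$ is acceptable. Let $(t,\omega)$ be any acceptable pair. At most $\nu/4$ frequencies disagree with one or the other. Since the $k_i$ are distinct, each frequency lies in at most two of the sets $\{\tau+k_i,\tau+k_i+1\}$. So at least $\nu/2$ of these sets consist of frequencies which agree with both pairs.

Such frequencies satisfy $|k(t-\theta)+\varphi_0|_{\mathbb T}\le\eta$, where $\varphi_0$ is $0$ or $1/2$ according as the two signs are equal or not. Lemma 1, with $x=t-\theta$ and $\varphi=\tau x+\varphi_0$, gives $|t-\theta|\le b$. It remains to control the event that the true pair is not acceptable.

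Put $\Delta_k=EZ_k-a_0e(-k\theta)$. Call $k$ *biased* if $|\Delta_k|>a\eta$, and *noisy* if $\varepsilon(2\pi k)^{\alpha+1}|\xi_k|>a\eta$. A frequency which is neither agrees with the true pair, because $\arcsin(2\eta)\le\pi\eta$. By (4) and Parseval's identity,

$$\sum_{k=N}^{3N}|\Delta_k|^2\le C,\qquad\text{and}\qquad|\Delta_k|\le C/k\ \text{ if }s\ge3.\tag{17}$$

In particular, at most $C\eta^{-2}$ frequencies in $[N,3N]$ are biased.

*Fixed bank, $s\ge3$.* Here $r\ge\alpha+2$, so $\varepsilon N^{\alpha+1}\le CN^{-1/2}$. By (5), the probability that some $k\in[N,3N]$ is noisy is at most $CN\exp(-cN^{3/4})\le C/n$. By (17), none is biased when $n$ is large.

*Random bank.* Here $\varepsilon\le CN^{-r-1/2}$ and $r\ge\alpha+1$, so the same bound on noisy frequencies holds. Each of the $160$ listed frequencies is uniform on a set of $N$ integers. By (17), $\Lambda$ contains a biased frequency with probability at most $CN^{-3/4}$. This event depends only on $\tau$ and $f$, so it is independent across the $Q$ repetitions. It occurs in more than half of them with probability at most $CN^{-3Q/8}\le C/n$. Outside these exceptional events, most of the $Q$ estimates are within $b$ of $\theta$, and so is their median.

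*Fixed bank, $s=2$.* At most $C(\log n)^{1/4}\le\nu/16$ frequencies are biased. Since $r=\alpha+1$, we have $\varepsilon N^{\alpha+1}\le C\nu^{-1/2}$. If more than $\nu/16$ elements of $\Lambda$ are noisy, then $\sum_{k\in\Lambda}|\xi_k|^2\ge c\nu^2\eta^2$. By (5), this has probability at most $4^\nu\exp(-c\nu^2\eta^2/2)$. That is at most $1/n$ for large $n$, because $\nu=o(\log n)$ and $\nu^2\eta^2\ge(\log n)^{7/4}/(\log\log n)^2$. ∎

**Proof of Lemma 4.** Let $H=(\ker T)^\perp$, and let $y^{(i)}$ be the orthogonal projection of $\mathbf e_i$ onto $H$. Then $Ty^{(i)}=T\mathbf e_i$ and $\sum_i\|y^{(i)}\|_2^2=\dim H\le d$.

Let $x^{(i)}$ have the least sup-norm in $\mathbf e_i+\ker T$. By the Hahn–Banach theorem there is $z^{(i)}\in H$ with $\|z^{(i)}\|_1\le1$ and $z^{(i)}_i=\|x^{(i)}\|_\infty$. The square matrix with rows $z^{(i)}$ has rank at most $d$ and absolute row sums at most one. It therefore has at most $d$ nonzero eigenvalues, counted with multiplicity, each of modulus at most one. Its trace, which equals $\sum_i\|x^{(i)}\|_\infty$, is at most $d$. ∎
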